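# Blockchain Mining with Many Selfish Miners and Unbounded Private Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much hash power makes basic selfish mining (BSM) profitable when $m$ attackers compete, ties are broken uniformly, and private chains may have any length. Bai, Xu, Liu and Wang obtained the threshold 21.48% for two equal attackers whose private chains are capped at four blocks, and solved the case of $m$ attackers with a cap of two. We remove the cap. For any number of attackers, equal or not, we prove that the honest miners keep their fair share if they have at least three times the power of the largest attacker. The factor three is optimal. For $m$ equal attackers the profitable threshold lies between $1/(m+3)$ and $1/(m+1)$. It is between 20% and 21% for $m=2$, and it is exactly $1/(m+1)$ for all sufficiently large $m$. Above $1/(m+1)$ the attackers eventually stop publishing, so revenue there is counted on the longest chain, private blocks included.

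## I. Introduction

A Proof-of-Work blockchain such as Bitcoin [1] is meant to reward miners in proportion to their hash power. Eyal and Sirer [2] showed that a miner can earn more by hiding blocks and releasing them later. With uniform tie-breaking, a lone attacker profits once he has more than 25% of the power.

Several attackers are harder to analyze, because one release can set off a chain reaction of further releases. Exact treatments have therefore bounded the private chains. Bai, Xu, Liu and Wang [3], building on [4], solved the case of two attackers with a cap of four blocks and obtained the threshold 21.48%. For $m$ attackers they used a cap of two, and Marmolejo-Cossío et al. [5] studied a related strategy with the same cap. Simulations with long private chains [6]–[9] show that the threshold falls as $m$ grows. To our knowledge, its dependence on $m$ has not been proved.

We consider the model of [3] with uniform tie-breaking and no cap, and ask three questions. *1) How much honest power is safe against any number of BSM attackers? 2) What is the threshold for two attackers? 3) What is the threshold when there are many?*

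The underlying Markov chain is infinite and $m$-dimensional, and we do not solve it. We compare two quantities in each mining round. One is explicit and measures what the honest miners gain from ties. The other measures what the attackers gain from long private chains, and we estimate it by drift arguments.

Let $\alpha_m^*$ be the threshold for $m$ equal attackers. Our results are as follows.

- **Any number of attackers.** If the honest power is at least three times that of the largest attacker, the attackers together earn at most their fair share (Theorem 1). For every $m$,
$$\frac1{m+3}\le\alpha_m^*\le\frac1{m+1}.$$
The lower bound is attained at $m=1$.
- **Two attackers.** We have $0.20\le\alpha_2^*\le0.21$ (Theorem 2).
- **Many attackers.** There is an $m_0$, which we do not compute, such that $\alpha_m^*=1/(m+1)$ for all $m\ge m_0$ (Theorem 3).

The upper bound $1/(m+1)$ uses the convention that unpublished blocks on the longest chain count as revenue. The lower bounds and the two-attacker result do not depend on it.

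Section II describes the strategy, and Section III derives a criterion for profitability. Sections IV, V and VI answer the three questions. Section VII reviews related work, and Section VIII concludes. Decimal constants in the proofs are values of the stated explicit expressions, rounded in the safe direction.

## II. Selfish Mining Strategy

### A. System Description

There are $m$ attackers with powers $\alpha_i>0$. The honest miners, collectively called Henry, have power $h=1-\sum_i\alpha_i>0$. Miners find blocks by independent Poisson processes with rates proportional to their powers. There is no propagation delay.

The *lead* $\ell_i\ge0$ is the amount by which the chain of attacker $i$ exceeds the longest public chain. A *tie* is a state with several longest public chains.

### B. Mining and Release Rules

The rules are those of BSM in [3], without the cap.

- Henry publishes every block at once.
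- An attacker withholds a new block, unless his lead is 0 and there is a tie. In that case he publishes it at once.
- If growth of the public chain reduces an attacker's lead to 0 or 1, he publishes his whole chain. An attacker who falls behind adopts a longest public chain.
- In a tie, an attacker who owns a tied chain mines on it. All other power is split evenly among the tied chains.

### C. Steps and Chain Reactions

Call a block a *trigger* if its finder publishes it at once. A *step* runs from one trigger through the next, including the releases that the latter causes. A *tie step* starts in a tie. Every other step is *normal* and ends with Henry's next block.

Let $k^*$ be the least integer $k\ge2$ that is nobody's lead just before a trigger. The attackers with leads $2,\dots,k^*-1$ release in turn. The public height therefore rises by $k^*-1$, and the new leads are
$$\ell_i'=\begin{cases}\ell_i-k^*+1,&\ell_i>k^*,\\0,&\ell_i<k^*.\end{cases}\tag{1}$$
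Attackers with $\ell_i'>0$ are *survivors*, and their leads are at least 2. A tie step ends with the first block of a non-survivor, so it creates no new survivor. Every tie involves an attacker who is not a survivor.

## III. Stationary Analysis

### A. Definitions

**Definition 1 (Relative revenue).** The relative revenue $\hat R_i$ of miner $i$ is the lower limit, as $t\to\infty$, of the expected fraction of his blocks in a longest chain at time $t$. This chain may be public or private, and it is chosen uniformly if there are several.

**Definition 2 (Profitable threshold).** For $m$ attackers of equal power $\alpha$, BSM is *profitable* if $\hat R_1>\alpha$. The threshold $\alpha_m^*$ is the infimum of the profitable values of $\alpha$.

A *round* starts with all leads 0 and no tie, and ends with the first step that restores this state. If rounds have finite mean length, the renewal-reward theorem shows that $\hat R_i$ is the ratio of expected block counts per round used in [3].

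### B. A Criterion for Profitability

Let $N_i$ be the number of blocks that attacker $i$ finds in the first step, and let $L=\max_iN_i$. Let $J$ be the first step that leaves no survivor. Let $G$ be the public height after step $J$, measured from the start of the round, with $G=\infty$ if $J=\infty$. The round ends at step $J$ or after one more tie step.

Let $Y$ be the number of Henry's blocks of height at most $G$ in the final chain of the round if $L\ge2$, and let $Y=0$ otherwise. The probability that the first $k$ blocks come from distinct attackers is $u_k=k!\sum_{|S|=k}\prod_{i\in S}\alpha_i$. Define
$$B=\sum_{k\ge1}\frac{hu_k+u_{k+1}}{k+1}+h\sum_{k\ge0}u_k-1,\qquad D=\mathbb E(G-2)^+.\tag{2}$$

**Lemma 1.** *If $D<\infty$, then rounds have finite mean length, and $\hat R_h-h$ has the sign of $B+\mathbb EY/h-D$.*

*Proof.* Each step raises the public height and contains at most $1/h$ blocks on average. This gives the first claim.

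A final tie step adds one block, which is Henry's with probability $h$. So it suffices to compare the expected number of his blocks of height at most $G$ with $h\,\mathbb EG$.

He wins one block if $L=0$. If $L=1$ and $S$ is the set of attackers who found a block, his block wins the tie with probability $(1-\sum_{i\in S}\alpha_i)/(|S|+1)$. His expected count is therefore
$$h+h\sum_{k\ge1}\frac{hu_k+u_{k+1}}{k+1}+\mathbb EY.$$
Finally, $\mathbb EG=1+\Pr(L\ge2)+D$ and $\Pr(L\ge2)=1-h\sum_{k\ge0}u_k$. ∎

For one attacker with $\alpha<1/2$ we have $B=\alpha(1-3\alpha)/2$, $D=\alpha^3/(1-2\alpha)$ and $Y=0$. He thus profits exactly when $\alpha>1/4$, as in [2].

### C. Creation of Survivors

Scale time so that attacker $i$ has rate $\theta_i\le1$ and Henry has rate $c$. A normal step lasts an exponential time $T$ of rate $c$. Given $T$, the counts $N_i$ are independent Poisson variables with means $\theta_iT$. Put
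$$q_k(t)=\frac{e^{-t}t^k}{k!},\qquad Q_k=\sum_{j\ge k}q_j,\qquad \rho_k(t)=\sum_{j\ge1}j\,\frac{q_{k+j}(t)}{q_k(t)}.$$
The function $\rho_k$ is increasing.

For a set $F$ of attackers, let $k_F$ be the least $k\ge2$ missing from $\{N_i:i\in F\}$. Define
$$\delta_F=\mathbb E\Big(\max_{i\in F}N_i-2\Big)^+,\qquad g_F=\mathbb E\sum_{i\in F}(N_i-k_F)^+.$$
We omit the subscript when $F$ contains all attackers. Let $s_k(t)$ be the probability, given $T=t$, that exactly one $i\in F$ has $N_i=k$. Our potential function is $\Phi=\sum_i(\ell_i-1)^+$.

**Lemma 2.** *Let $F$ be the set of non-survivors at the start of a normal step. Their expected contribution to $\Phi$ after the step is at most $g_F$. For $2\le j\le\infty$,*
$$g_F\le\sum_{2\le k<j}\mathbb E[\rho_k(T)s_k(T)]+\sum_{i\in F}\mathbb E(N_i-j)^+.\tag{3}$$
*For every $k\ge2$,*
$$\int_0^k\frac{k-t}{t}\,s_k(t)\,dt\le1.\tag{4}$$

*Proof.* The first claim follows from (1) and $k_F\le k^*$.

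Given $T=t$, the event $k_F=k$ contributes to $g_F$ at most
$$\sum_{i\in F}\rho_k(\theta_it)\,q_k(\theta_it)\prod_{l\in F\setminus\{i\}}(1-q_k(\theta_lt))\le\rho_k(t)s_k(t).$$
The event $k_F\ge j$ contributes at most the last sum in (3).

For (4), let $\Pi_k(t)=\prod_{i\in F}(1-q_k(\theta_it))$. Differentiation gives $-\Pi_k'\ge\frac{k-t}{t}s_k$, with equality if all $\theta_i=1$. Now integrate. ∎

## IV. Safety under Any Number of Attackers

In this section $h\ge3\max_i\alpha_i$. We take $c=3$ and $\theta_i=3\alpha_i/h$, and write
$$\mu_F=\sum_{i\in F}\theta_i^2,\qquad \mu=\sum_i\theta_i^2,\qquad n=\mu+3\le3/h.$$
We bound both $B$ and $D$ in terms of $\mu$ alone.

### A. Henry's Gain from Ties

Let $H_k$ be the $k$th harmonic number, and put
$$b(k)=H_k-2+\frac{3(k+2)}{(k+1)(k+3)},\qquad \omega_k=\frac{b(k)-b(k-1)}{k+3},$$
$$v_k=\prod_{j=3}^{k+2}\Big(1-\frac jn\Big)^+,\qquad \underline B(\mu)=n\sum_{k\ge1}\omega_k(v_k-v_{k+1}).$$

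**Lemma 3.** *We have*
$$B\ge\sum_{k\ge1}(b(k)-b(k-1))\,v_k\ge\underline B(\mu).\tag{5}$$
*The function $\underline B$ is concave on $[2,\infty)$. For integer $\mu$, the second inequality is an equality and $\underline B(\mu)\ge\frac12\ln(\mu+3)-1.365$.*

*Proof.* The increments $\Delta_k=b(k)-b(k-1)$ satisfy $\Delta_1=1/8$, $\Delta_k\to0$ and
$$\Delta_k-\Delta_{k+1}=\frac{k-1}{k(k+1)(k+2)}-\frac3{(k+2)(k+3)(k+4)}>0\quad(k\ge2).$$
So all $\Delta_k$ are positive, and $\omega_k$ decreases for $k\ge2$.

A sequence of $k$ distinct attackers is ended by Henry or by one of those $k$. Hence $u_k-u_{k+1}\le hu_k(k+3)/3$, which implies $u_k\ge v_k$. Using the same inequality to bound $hu_k$ from below in (2), we get
$$B\ge\sum_{k\ge1}b(k)(u_k-u_{k+1})=\sum_{k\ge1}\Delta_ku_k.$$
Also $n(v_k-v_{k+1})\le(k+3)v_k$, with equality for integer $n$. This proves (5).

For concavity, write
$$\underline B=\frac\mu{32}+\sum_{k\ge2}(\omega_k-\omega_{k-1})\,nv_k.$$
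As a function of $1/n$, $v_k$ is a product of nonnegative decreasing convex functions, so it is convex. Thus $nv_k$ is convex in $n$, and the terms with $k\ge4$ are concave. The terms $k=2,3$ together have second derivative
$$n^{-3}\Big[\frac3{800}\cdot24-\frac{31}{3600}\Big(94-\frac{360}n\Big)\Big]<0\qquad(n\ge5).$$

For integer $n$, let $X$ satisfy $\Pr(X\ge j)=\prod_{i<j}(1-i/n)$. Then $v_k=\Pr(X\ge k+3\mid X\ge3)$. Since $b(k)\ge H_{k+3}-2$,
$$\underline B+2\ge\mathbb EH_X=\int_0^\infty e^{-nt}\,\frac{(1+t)^n-1}{t}\,dt\ge\int_0^\infty\frac{e^{-nt^2/2}-e^{-nt}}{t}\,dt.$$
The last integral equals $(\ln 2n+\gamma)/2$, where $\gamma$ is Euler's constant. ∎

### B. The Attackers' Gain from Long Chains

Call the greatest height of any block, public or private, the *top*.

**Lemma 4.** *Suppose that $K>0$ and that every proper subset $F$ of the attackers satisfies*
$$\sum_{i\notin F}\Big(\frac{(1+K)\theta_i}3-K\Big)+\delta_F+Kg_F\le0.\tag{6}$$
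*Then, after any step up to $J$, the expected further growth of the top until step $J$ is at most $K\Phi$. In particular, $D\le\delta+Kg$.*

*Proof.* Consider a normal step whose survivors at the start are the attackers outside a proper subset $F$. Their leads are at least 2, so the top grows by at most $\sum_{i\notin F}N_i+(\max_{i\in F}N_i-2)^+$. By (1), each survivor's term in $\Phi$ grows by at most $N_i-1$. By Lemma 2, the expected change of $\text{top}+K\Phi$ is at most the left side of (6).

In a tie step the survivors find fewer blocks on average, and $F$ contributes nothing. So $\text{top}+K\Phi$ is a nonnegative supermartingale from the end of the first step until $J$. Fatou's lemma completes the proof. ∎

Suppose that $\delta\le\bar\delta$, and that $g_F\le\bar g\max(1,m-|F|)$ for all $F$, where $\bar g<2/3$. Then (6) holds with $K=(1/3+\bar\delta)/(2/3-\bar g)$, and so
$$D\le\bar D:=\frac{\bar\delta+\bar g/2}{1-3\bar g/2}.\tag{7}$$

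The following estimates are proved in the Appendix. They use
$$I_k(t)=\int_0^t3e^{-3s}Q_k(s)\,ds=4^{-k}Q_k(4t)-e^{-3t}Q_k(t).$$

**Lemma 5.** *The following hold for every $F$.*

*(a) For $k\ge3$, $\Pr(N_i\ge k)\le\theta_i^24^{-k}$. Hence $\delta_F,g_F\le\mu_F/48$.*

*(b) If $0\le t_k\le(k+1)(k-2)/k$ for $3\le k\le p$, then $\delta\le A+C\mu$, where*
$$A=\sum_{k=3}^pe^{-3t_k},\qquad C=\sum_{k=3}^pI_k(t_k)+\frac{4^{-p}}3.$$

*(c) We have $g_F\le0.041+0.00621\mu$. For $3\le j\le\infty$ we also have*
$$g_F\le0.073+0.35\Big(\frac13-\frac1j\Big)+\frac{\mu\,4^{-j}}3.$$

*(d) If $\mu_F\ge2999$, then $g_F\le0.122$. If $\mu\ge3000$, then $\delta\le0.361\ln\mu-0.8$.*

### C. The Factor Three

**Theorem 1.** *For any number of BSM attackers under uniform tie-breaking, $h\ge3\max_i\alpha_i$ implies $\hat R_h\ge h$. The factor 3 cannot be lowered. In particular, $\alpha_m^*\ge1/(m+3)$ for every $m$.*

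*Proof.* The case $m=1$ shows that 3 cannot be lowered. By Lemma 1 it remains to prove $D\le B$.

*Case 1: $\mu\le1.8$.* For $\mu\le6$ put $K=(15+\mu)/(33-\mu)$. By Lemma 5(a), the left side of (6) is at most
$$\sum_{i\notin F}\Big[(1+K)\Big(\frac{\theta_i}3-\frac{\theta_i^2}{48}\Big)-K\Big]+\frac{\mu}{33-\mu}.$$
Each bracket is at most $-\mu/(33-\mu)$. So (6) holds, and $D\le\mu/(33-\mu)$.

For $\mu\le1$, the first term of (5) gives $B\ge\mu/(8n)\ge D$. For $\mu\ge1$, the first two terms give
$$B\ge\frac{\mu(3\mu+2)}{10n^2}.\tag{8}$$
This is at least $\mu/(33-\mu)$ for $1\le\mu\le24/13$.

*Case 2: $1.8\le\mu\le6$.* Keep the same $K$. Given the first step, Lemma 4 bounds the mean of $(G-2)^+$ by $(1+K)\sum_i(N_i-2)^+$. If at least two attackers found a block, this bound can be lowered by $d=(\mu-1)/10\le1/2$ for each $i$ with $N_i\ge3$. There are three possibilities.

- There are $r\ge2$ such attackers. Then $\sum_i(N_i-2)^+$ exceeds $(L-2)^+$ by at least $r-1\ge r/2$.
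- Attacker $i$ is the only one, and some other count is 2. Then $k^*\ge3$, which saves $K\ge1/2$.
- Attacker $i$ is the only one, and the largest other count is 1. Then a tie step follows, in which $i$ finds at most $1/(\mu+2)$ blocks on average. Applying Lemma 4 after that step saves at least
$$K-\frac{1+K}{\mu+2}=\frac{(\mu-1)(\mu+18)}{(33-\mu)(\mu+2)}\ge d.$$

Given $N_i\ge3$, the probability that no other attacker found a block is
$$\frac{h(h+\alpha_i)^3}{1-\alpha_i}\le\frac{192}{n^3(n-1)}\le\frac{0.4}{\mu-1}.$$
Since $\mathbb E(N_i-2)^+\le\frac43\Pr(N_i\ge3)$, Lemma 5(a) gives
$$\frac D\mu\le\frac1{33-\mu}-\frac{\mu-1.4}{640}.$$

On $[1.8,2]$ the right side is below $0.032$, while $B/\mu\ge0.032$ by (8). On $[2,6]$ it is at most $0.03206-0.000367\mu$ by convexity, which gives $D\le0.004+0.0298\mu$. This line lies below the concave function $\underline B$, because $\underline B(2)=0.064$ and $\underline B(6)>0.183$.

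*Case 3: $6\le\mu\le3000$.* Apply (7) with Lemma 5(b), (c) and the parameters in Table I. The first row uses the first bound in (c). In each row $\bar\delta$ and $\bar g$ are increasing affine functions of $\mu$, so $\bar D$ is convex. Since $\underline B$ is concave, it suffices to compare the endpoints.

**Table I.** Upper bounds for $A$, $C$ and $\bar D$, and lower bounds for $\underline B$. The latter come from the finite sum (5) for $\mu\le100$, and from the logarithmic bound of Lemma 3 otherwise.

| Range of $\mu$ | $t_3,\dots,t_p$ | $A$ | $C$ | $j$ | $\bar D$ at the ends | $\underline B$ at the ends |
|---|---|---|---|---|---|---|
| [6, 12] | 1.15, 1.8 | 0.0363 | 0.01405 | – | 0.181, 0.318 | 0.183, 0.322 |
| [12, 28] | 0.95, 1.4, 2 | 0.0754 | 0.01074 | 4 | 0.320, 0.563 | 0.322, 0.565 |
| [28, 100] | 0.55, 1, 1.5 | 0.2530 | 0.00444 | 6 | 0.556, 0.970 | 0.565, 1.040 |
| [100, 500] | 0.35, 0.65, 1, 1.5 | 0.5532 | 0.00143 | 7 | 0.975, 1.733 | 1.040, 1.745 |
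| [500, 3000] | 0.15, 0.4, 0.7, 1, 1.5 | 1.1222 | 0.000225 | 8 | 1.684, 2.477 | 1.745, 2.638 |

*Case 4: $\mu\ge3000$.* By Lemma 5(d), $g_F\le0.122$ if $F$ omits at most one attacker. By Lemma 5(c) with $j=\infty$, $g_F\le0.19$ for all $F$. So (7) applies with $\bar g=0.122$, and
$$D\le0.442\ln\mu-0.904<\tfrac12\ln\mu-1.365\le\underline B(\mu).$$
The last inequality follows from Lemma 3 at the neighboring integers and concavity. ∎

## V. The Threshold for Two Attackers

To show that the attackers profit, we need a lower bound on $D$ and an upper bound on $\mathbb EY$.

**Theorem 2.** *Under uniform tie-breaking, two BSM attackers with power $0.21$ each both profit. Hence $0.20\le\alpha_2^*\le0.21$.*

*Proof.* Let $\alpha=0.21$, $h=0.58$, $x=\alpha/h$ and $z=\alpha/(1-\alpha)$. In a normal step an attacker's count $N$ has mean $x$ and satisfies $\Pr(N\ge k)=z^k$. Put $\eta=\mathbb E(N-2)^+=z^3/(1-z)$.

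After the first step, $\mathbb E\Phi\le2\eta$. Each later step up to $J$ lowers $\Phi$ by at least $1-x-\eta$ on average. Hence
$$\mathbb E(J-1)\le\frac{2\eta}{1-x-\eta}<0.084.$$
In particular $D<\infty$. Formula (2) gives $B<0.0578$.

*Lower bound on $D$.* Suppose that a step leaves exactly one survivor, Alice. Call the other attacker Bob. Alice's *run* lasts until she releases. While it lasts, let $\ell$ be her lead and put
$$V=0.48(\ell-1)-0.48\cdot\mathbf 1\{\text{Bob is a survivor}\}-0.1\cdot\mathbf 1\{\text{tie}\}.$$
Put $V=0$ afterwards.

By (1), a trigger lowers $(\ell-1)^+$ by one, and by at most one more if Bob's lead is 2. The expected change in $V$ plus Alice's block count is therefore at least

- $1.48x-0.48-0.48z^2-0.1z(1-z)$ in a normal step that Bob starts with lead 0;
- $1.48x-0.48$ in a normal step that Bob starts as a survivor;
- $1.48z-0.48+0.1$ in a tie step.

All three are positive. By optional stopping, Alice finds at least $V$ further blocks in her run on average, and the top grows by at least as much.

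The first step has law $\Pr(N_1=a,N_2=b)=h\binom{a+b}{a}\alpha^{a+b}$. Summing gives
$$\delta>0.048,\qquad \mathbb E[\Phi;\text{ one survivor}]>0.036,$$
$$\Pr(\text{one survivor and a tie})<0.0125,\qquad \Pr(\text{two survivors})>0.0024.$$
With two survivors, the next step raises the top by at least $x$ on average. Thus
$$D>0.048+0.48\cdot0.036-0.1\cdot0.0125+0.0024x>0.0648.$$

*Upper bound on $\mathbb EY$.* A block of Henry can count in $Y$ only if it leaves exactly one survivor, since otherwise it is overridden and neither attacker builds on it. Let the survivor be Alice, with lead $k+1$. Her chain omits the block, so it counts only if Bob's chain reaches the length of hers during her run. If that happens, Bob's chain prevails with probability $1/2$ by symmetry.

The rest of her run has at most $k/(1-x)$ steps on average. At most $1/(1-z)$ of them, on average, start with her lead equal to 2, since each such step ends the run with probability at least $1-z$.

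To catch up, Bob needs a normal step that he starts with lead 0 and in which one of two events occurs.

- He finds at least three blocks. This has probability $z^3$.
- Alice starts with lead 2, and Bob finds the first two blocks and no more. In such a step this has probability $\alpha^2(1-z)$.

So he catches up with probability at most $f(k)=\alpha^2+z^3k/(1-x)$.

The function $U(k)=0.102k+0.0232k^2$ satisfies $U(k)\ge f(k)+\mathbb EU(k+N-1)$ for $k\ge1$. Hence, when an attacker becomes a survivor with lead $k+1$, the expected sum of $f(\ell-1)$ over the triggers that his run survives is at most $U(k)$.

Two attackers can become new survivors in the first step, and at most one in each later step up to $J$. Therefore
$$\mathbb EY\le\tfrac12\cdot2.084\cdot\mathbb EU\big((N-2)^+\big)<0.0038.$$
It follows that $B+\mathbb EY/h<0.0644<D$. Lemma 1 and symmetry show that both attackers profit. The lower bound on $\alpha_2^*$ is Theorem 1. ∎

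## VI. Scaling to Many Attackers

All attackers now have the same power $\alpha$. Note that $\alpha=1/(m+1)$ means $\alpha=h$.

### A. Attackers Stronger than Henry

**Lemma 6.** *If $1/(m+1)<\alpha<1/m$, then almost surely the attackers eventually stop publishing, and $\hat R_1=1/m>\alpha$.*

*Proof.* Since $\alpha>h$, the following event has positive probability by the strong law of large numbers: for every $j\ge1$, each attacker finds at least $j+2$ blocks before Henry's $j$th block. If this happens from a state without a tie, all leads are at least 3 before every trigger, so no attacker publishes again.

A tie step can end in a tie only if two survivors release. So at most $m$ consecutive blocks of Henry lead from any state to a state without a tie. The conditional probability that all attackers eventually remain survivors forever is thus bounded away from zero. By Lévy's zero-one law this event is almost sure.

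From then on, every longest chain is private and contains a bounded number of Henry's blocks. Symmetry gives $\hat R_1=1/m$. ∎

### B. Attackers No Stronger than Henry

Let $1/(m+3)\le\alpha\le1/(m+1)$. Take $\theta_i=1$ and $c=h/\alpha\in[1,3]$. Write $g(f)$ for $g_F$ when $|F|=f$.

**Lemma 7.** *As $f\to\infty$, $g(f)\to0$ uniformly in $c\in[1,3]$.*

*Proof.* By (3), $g(f)\le\sum_{k\ge2}\int_0^\infty3e^{-t}\rho_ks_k\,dt$. Here $s_k=fq_k(1-q_k)^{f-1}$ is at most 1 and tends to 0 pointwise. We have $e^{-t}\rho_k\le k!\,t^{1-k}$ for all $t$, and $\rho_k\le4t/(k+1)$ for $t\le k/2$.

For $k\ge3$, each integral tends to 0 by dominated convergence. Splitting at $k/2$ and using (4) bounds it by $O(k^{-2})+3\,k!\,(k/2)^{2-k}$. This bound is summable and independent of $f$, so the sum over $k\ge3$ tends to 0.

For $k=2$, the integral over $[0,t_0]$ tends to 0 for each $t_0\ge4$. For $t\ge4$ we have $\Pi_2'\ge s_2/2$, so the remaining integral is at most $12/t_0$. ∎

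At $\alpha=h$, the leads have no downward drift while they are all large. The next lemma shows that rounds are still short. The slowest attacker repeatedly loses his lead, and his later releases reduce the leads of all the others.

**Lemma 8.** *There is an absolute constant that bounds $\mathbb EJ$ for all sufficiently large $m$ and all $c\in[1,3]$.*

*Proof.* Generate each step from new Poisson clocks, run until Henry's first ring. A tie step uses only an initial part of these clocks. Add ignored rings so that every attacker's clock has Henry's rate.

Let $M_{ij}$ count the rings of attacker $i$ for step $j$. It bounds the number of his blocks in that step. The vectors $(M_{ij})_i$ are i.i.d. Given an exponential variable $T_j$ of mean 1, their entries are independent Poisson variables of mean $T_j$.

*Steps with a non-survivor.* Let $r_j$ be the number of survivors at the start of step $j$. By (1), the sum of all leads grows in that step by at most
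$$\xi_j=\sum_{\text{survivors }i}\big(\text{blocks of }i-\min(k^*-1,2)\big)+\sum_{\text{other }i}\ell_i'.$$
The conditional second moment of $\xi_j$ is at most $11m^2$. If $r_j=m$, its conditional mean is at most 0.

Suppose that $r_j<m$, and put $x=1/c$. In a normal step, a given non-survivor finds exactly two blocks with probability $x^2/(1+x)^3\ge x^2/8$. So each survivor's term has mean at most $x-1-x^2/8\le-1/8$. In a tie step it has mean at most $-1/2$.

The second sum has mean at most $\min\{m-r_j,\,2g(m-r_j)\}$. By Lemma 7 this is at most $\max(r_j,1)/16$ for large $m$.

Fix an integer $t$ and put $\tau=\min(J,t)$. Since $\sum_{j\le\tau}\xi_j\ge0$,
$$\sum_{j\le\tau}r_j\mathbf 1\{r_j<m\}\le1+16X_\tau,$$
where $X$ is a centered martingale with $\mathbb EX_\tau^2\le11m^2\,\mathbb E\tau$.

Call a step *light* if $r_j<m/2$. Let $\Lambda$ count the steps $j\le\tau$ with $m/2\le r_j<m$. Then, for an absolute constant $C_0$,
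$$\mathbb E[\text{number of light steps up to }\tau]\le2,\qquad \mathbb E\Lambda^2\le C_0\,\mathbb E\tau.\tag{9}$$

*Stretches between light steps.* Cut the steps $1,\dots,\tau$ into stretches, starting a new one at each light step. Condition on the past at the start of a stretch. Its length $\sigma$ is a bounded stopping time. Let $\Lambda'$ be its contribution to $\Lambda$, and let $P$ be its initial set of non-survivors, so that $|P|>m/2$.

Numbering steps from the start of the stretch, put
$$W_i(\nu)=\sum_{j\le\nu}(M_{ij}-1),\qquad Z_\nu=\max_{0\le j\le\nu}\,\max_{i\in P}\,(-W_i(j)).$$
Let $\overline W$ be the average of the $W_i$ over $P$. A lead grows by at most $M_{ij}-1$ if $r_j=m$, and by at most $M_{ij}$ otherwise. Leads are nonnegative, so
$$Z_\sigma\le1+\Lambda'.\tag{10}$$

Fix $a\ge8$ with $a^2\ge16C_0$. Suppose that $Z_\nu\le a\sqrt\nu$ and $\overline W(\nu)\le a\sqrt\nu$. By Markov's inequality, at least half of $P$ has $W_i(\nu)\le3a\sqrt\nu$. If one of these walks falls by more than $4a\sqrt\nu$ over the next $\nu$ steps, then $Z_{2\nu}>a\sqrt\nu$.

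With probability at least $15/16$, the next $\nu$ variables $T_j$ sum to at most $\nu+4\sqrt\nu$. Given any such sum, the falls are independent. By the central limit theorem, each has probability at least some $p(a)>0$ once $\nu\ge\nu_0(a)$. For large $m$, the probability that none occurs is therefore at most $1/8$. Thus, for $\nu\ge\nu_0$,
$$\Pr(\sigma\ge2\nu)\le\tfrac18\Pr(\sigma\ge\nu)+\Pr(Z_\sigma>a\sqrt\nu)+\Pr\Big(\max_{j\le\sigma}\overline W(j)>a\sqrt\nu\Big).$$

Doob's inequality gives $\mathbb E\max_{j\le\sigma}\overline W(j)^2\le8\,\mathbb E\sigma$. Summing over $\nu$, we obtain
$$\frac{\mathbb E\sigma-1}2\le\nu_0+\frac{\mathbb E\sigma}8+\frac{\mathbb EZ_\sigma^2+8\,\mathbb E\sigma}{a^2}.$$
Hence $\mathbb E\sigma\le4\nu_0+2+4\,\mathbb EZ_\sigma^2/a^2$. Summing over the stretches and using (9) and (10) gives
$$\mathbb E\tau\le8\nu_0+4+\frac8{a^2}(2+C_0\,\mathbb E\tau)\le8\nu_0+5+\tfrac12\mathbb E\tau.$$
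Let $t\to\infty$. ∎

### C. The Exact Threshold

**Theorem 3.** *Consider $m$ equal BSM attackers under uniform tie-breaking, with revenue as in Definition 1. For every $m$,*
$$\frac1{m+3}\le\alpha_m^*\le\frac1{m+1}.$$
*There is an $m_0$ such that, for $m\ge m_0$ and $0<\alpha<1/m$, BSM is profitable if and only if $\alpha>1/(m+1)$.*

*Proof.* The bounds follow from Theorem 1 and Lemma 6. It remains to treat $c\in[1,3]$ for large $m$.

In step $j$ the top grows by at most $1+\max_iM_{ij}$. Jensen's inequality, applied conditionally on $T_j$, gives
$$\mathbb E\max_iM_{ij}\le\frac{\ln m+e^\lambda-1}{\lambda}\qquad(\lambda>0).$$
Take $\lambda=\ln\ln m$. Wald's identity and Lemma 8 then give $D=O(\ln m/\ln\ln m)$.

On the other hand, $u_k=\prod_{j<k}\frac{m-j}{m+c}\ge1-\frac{k(k+5)}{2m}$. By (2),
$$B\ge\sum_{2\le k\le\sqrt m}\frac{u_k}k-1\ge\tfrac12\ln m-O(1).$$
Both estimates are uniform in $c$. So $B>D$ for large $m$, and Lemma 1 gives $\hat R_h>h$. ∎

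## VII. Related Work

*One attacker.* The strategy and the 25% threshold are due to Eyal and Sirer [2]. Their attacker also publishes a matching prefix of a long private chain. This does not change a lone attacker's revenue, and we omit it as in [3]. Optimal strategies for one attacker are studied in [10], [11]. Grunspan and Pérez-Marco [12] analyzed attack cycles with martingales, and our accounting by rounds follows that approach.

*Multiple attackers.* Our model, including the chain reaction, comes from [3], [4]. The quantity $B$ is in substance the cap-two calculation of [3]. For two equal attackers it vanishes at 26.64%, the cap-two threshold reported there. Wang and Tzeng [13] proposed an analytical revenue model whose accuracy is assessed by simulation.

For two attackers, a simulation in [3] with a cap of 30 gave 20.60%. Perešíni et al. [9] report 21%, 19%, 14% and 11% for $m=2,3,5,7$. These values lie within our bounds, although simulators differ in details of the release rules.

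Leelavimolsilp et al. [7] conjectured from simulations that very many selfish miners cannot profit simultaneously, and Zhang et al. [8] made a similar observation. Theorem 3 and Lemma 6 prove a version of this. For large $m$, equal attackers profit only in the regime where they eventually stop publishing.

*Probabilistic tools.* The mean $\mathbb EH_X$ in Lemma 3 is the expected number of components of a random mapping, studied by Kruskal [14]. Lemma 8 was suggested by the pursuit problem of Bramson and Griffeath [15], [16], in which enough random pursuers catch their prey in finite mean time. Its tail comparison follows Burkholder's good-$\lambda$ method [17].

## VIII. Conclusion

We analyzed BSM with unbounded private chains and uniform tie-breaking. Honest miners with three times the power of the largest attacker keep their fair share, however many attackers there are. For equal attackers, with revenue counted on the longest chain, the threshold lies between $1/(m+3)$ and $1/(m+1)$. It equals the lower bound for $m=1$ and the upper bound for all large $m$. For two attackers it lies between 20% and 21%.

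The exact threshold for intermediate $m$ and the least valid $m_0$ remain open. We expect $m_0$ to be very large, since our lower bound on $B/D$ grows only like $\ln\ln m$. Other tie-breaking rules and the strategic attacker of [3] are not covered here.

## Appendix: Proof of Lemma 5

*(a)* We have $\Pr(N_i\ge k)=(\theta_i/(3+\theta_i))^k$ and $3+\theta_i\ge4\theta_i^{1/4}$. This gives the first claim, and hence $\mathbb E(N_i-j)^+\le\theta_i^24^{-j}/3$ for $j\ge2$. Both $\delta_F$ and $g_F$ are at most $\sum_{i\in F}\mathbb E(N_i-2)^+$.

*(b)* For $t\le(k+1)(k-2)/k$,
$$Q_k(t)\le\frac{q_k(t)}{1-t/(k+1)}\le\frac k2q_k(t)=\frac t2Q_k'(t).$$
So $Q_k(t)/t^2$ increases on this range, and $\sum_iQ_k(\theta_it)\le\mu Q_k(t)$ there. Splitting at $T=t_k$ gives $\Pr(L\ge k)\le e^{-3t_k}+\mu I_k(t_k)$. Use (a) for $k>p$, and sum over $k\ge3$.

*(c)* For $k\ge2$ we have $q_k\le2e^{-2}$, so $q_k/(1-q_k)\le-1.176\ln(1-q_k)$. Hence
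$$s_k\le1.176\,\Pi_k\ln(1/\Pi_k)\le0.433.$$

For the first bound, use
$$\sum_{i\in F}(N_i-k_F)^+\le\sum_{i\in F}(N_i-3)^++\mathbf 1\{k_F=2\}\,\#\{i\in F:N_i\ge3\}.$$
The first term has mean at most $\mu/192$. Bound the second as in (b) when $T\le0.4$, and as in Lemma 2 when $T>0.4$. Its mean is then at most
$$\mu I_3(0.4)+0.433\,\mathbb E\Big[\frac{Q_3(T)}{q_2(T)};\,T>0.4\Big]\le0.001\mu+0.041.$$

For the second bound, use (3). The term $k=2$ is at most
$$0.433\,\mathbb E\rho_2(T)=0.433\sum_{i\ge1}\frac{2i}{3^i(i+1)(i+2)}<0.071.$$

For $k\ge3$ we have $\rho_k(t)\le tw(t)/(k+1)$, where
$$w(t)=\sum_{i\ge0}\frac{24(i+1)t^i}{(i+4)!}.$$
Since $w'\le w$ and $w(2.5)<3.1$, we have $w(t)\le0.26e^t$ for $t\ge2.5$. We claim that
$$3t^2e^{-3t}w(t)\,\frac k{k-t}\le0.35\qquad(0\le t\le k-\tfrac12).$$
On $[0,2.5]$ the left side is largest for $k=3$. Its maximum is then below $0.342$ and is attained near $t=0.97$. For $t\ge2.5$ it is at most $0.78t^2(1+2t)e^{-2t}<0.2$.

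By (4), the range $T\le k-\frac12$ thus contributes at most $0.35/(k(k+1))$ to the $k$th term of (3). The remaining ranges contribute in total at most
$$\sum_{k\ge3}\frac{0.433\cdot0.78}{k+1}\int_{k-1/2}^\infty te^{-2t}\,dt<0.002.$$
Adding these terms and using (a) proves (c).

*(d)* Suppose that $\mu_F\ge2999$. For $0.1\le t\le9$,
$$\lambda:=\sum_{i\in F}q_2(\theta_it)\ge\mu_Fq_2(t)\ge13,$$
so $s_2(t)\le\lambda e^{1-\lambda}<10^{-4}$. Also $0.433\,\mathbb E[\rho_2(T);T\notin[0.1,9]]<0.0025$. The term $k=2$ of (3) is therefore below $0.003$, and
$$g_F\le0.003+0.002+0.35/3<0.122.$$

Next, $-(\ln(1-Q_k))'=q_{k-1}/(1-Q_k)\le t^{k-1}/(k-1)!$. Hence
$$\Pr(L\ge k\mid T=t)\le1-\exp(-\mu t^k/k!).$$
For $k\ge3$ we have $q_k(16t)\le0.225$, which means $t^k/k!\le0.225\cdot16^{-k}e^{16t}$.

Put $y=0.225\mu\,16^{-k}$, and let $E$ be an independent exponential variable of mean 1. Then
$$\Pr(L\ge k)\le\Pr(ye^{16T}\ge E)\le\mathbb E(y/E)^{3/16}=\Gamma(13/16)\,y^{3/16}\le\beta^{k-\kappa},$$
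where $\beta=2^{-3/4}$ and $\kappa=\log_{16}(0.476\mu)$. For $\mu\ge3000$ we have $\kappa\ge2$, and so
$$\delta\le\sum_{k\ge3}\min(1,\beta^{k-\kappa})\le\kappa-2+\frac\beta{1-\beta}\le0.361\ln\mu-0.8.$$
The middle inequality is an equality at integer $\kappa$, and the sum is convex between consecutive integers. ∎
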